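\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\complexes}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\defeq}{\stackrel{\operatorname{def}}{=}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\nustrict}{\nu^{\text{strict}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Uniqueness Threshold for Noisy Non-Negative Gaussian Deconvolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prompted by computed certificates of uniqueness for microscopy reconstructions, we ask when deconvolution by non-negative least-squares (NNLS) in $d\ge2$ dimensions has only one solution.
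We treat an array of $N^d$ pixels, a Gaussian point spread function of width $\rho\in[1,N]$ pixels, and additive white Gaussian noise.
For every object and every compact set of candidate source locations in the field of view, including a continuum, we show that the solution is unique with high probability when the signal-to-noise ratio is below an explicit level.
On a product grid with more points than pixels, this level is $\kappa(A)^{1/d}$ up to factors polynomial in $N$ and the inverse grid spacing, where $\kappa(A)$ is the condition number.
Up to such factors it is the worst-case threshold: above it, a line object has with high probability a non-zero residual and infinitely many reconstructions.
For fields of view that are wide but not exponentially so, the threshold is $\exp((1+o(1))\pi^2\rho^2/2)$, which is where the Nyquist frequency rises above the noise.
Finally, on a finite grid and for $\rho$ at least a squared logarithm of the problem parameters, we show that projected gradient descent with safe feature elimination certifies uniqueness, with high probability, in quasi-polynomially many iterations, even when $\kappa(A)$ is exponentially large.
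\end{abstract}

\section{Introduction}

A substantial literature shows that non-negativity can take the place of regularization in deconvolution.
In the absence of noise, a sufficiently sparse non-negative measure is determined by finitely many samples of its Gaussian blur, however close together its atoms are.
This was proved on the line in \cite{srr,ettt}, in the plane in \cite{ebt}, and in all dimensions in \cite{kr}.
For noisy data, the last three works bound the distance between an approximate solution and a sparse truth.
They do not say whether the non-negative least-squares (NNLS) problem that one actually solves has a single minimizer.

Folberth and Becker \cite{fb} met this question in fluorescence microscopy, where an image was assembled from $40000$ underdetermined NNLS problems sharing a matrix of condition number $2.4\times10^{20}$.
The standard criterion, due to Slawski and Hein \cite{sh}, gives uniqueness when the residual is non-zero and the columns of the matrix are in general linear position (GLP).
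Folberth and Becker could not check GLP.
They therefore built on the safe feature elimination (SAFE) rules of \cite{evr,fgs} and certified each problem by computation, and every one turned out to have a unique solution.
Their work leaves open why this happened, and how many iterations of a gradient method such a certificate requires.

In this paper we answer both questions for a Gaussian point spread function sampled on a pixel array.
GLP cannot be the general explanation.
It is false when the unknowns lie on a grid that is aligned with the pixels and finer than them, and we will see that a non-zero residual does not imply uniqueness there.
What produces uniqueness is the combination of noise and ill-conditioning.

Our main result, Theorem \ref{thm:unique}, bounds the probability of non-uniqueness under white Gaussian noise by the product of three quantities: a polynomial in the number of pixels, the signal-to-noise ratio, and the smallest gain of the one-dimensional blur.
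The object is arbitrary.
The number of unknowns does not enter, so the bound covers arbitrarily fine grids and the gridless problem.
On underdetermined product grids, Theorem \ref{thm:threshold} supplies a converse.
Up to polynomial factors, and in the worst case over objects, uniqueness is lost when the signal-to-noise ratio reaches $\kappa(A)^{1/d}$.
A worse condition number thus enlarges the range in which the reconstruction is unique.
For wide fields of view, Corollary \ref{cor:nyquist} identifies the threshold, to leading order in the exponent, with the reciprocal of the transfer function at the Nyquist frequency.

The proof compares two facts about the span of the columns used by the solutions.
Noise keeps this span almost orthogonal to every direction that the blur nearly annihilates.
On the other hand, a linear dependency among the columns forces the span to contain an oscillation that correlates with such a direction.

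A quantitative version of the argument, Theorem \ref{thm:certify}, concerns certification.
Suppose that the grid is finite and that the width of the blur, in pixels, exceeds a constant times a squared logarithm of the problem parameters.
Then, with high probability, the solution has polylogarithmically many non-zeros in each resolution cell, the reduced matrix has a quasi-polynomial condition number, and the procedure of \cite{fb} succeeds after quasi-polynomially many iterations.
None of these bounds involves $\kappa(A)$.

Section \ref{sec:prelim} sets up the imaging model and recalls the SAFE test.
Section \ref{sec:span} proves the two facts about the span, and Section \ref{sec:unique} derives the threshold from them.
Section \ref{sec:certify} treats certification.
Section \ref{sec:examples} gives two examples and compares our approach with other routes to uniqueness.

\section{Preliminaries}
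\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\ones$ for a vector of ones.
The condition number of a full-rank matrix is $\kappa=\smax/\smin$, the ratio of its extreme non-zero singular values.
The letter $Z$ denotes a standard normal variable.
The letter $C$ denotes a positive constant that depends only on the dimension $d$ and may change between occurrences.
A set in $\reals^d$ is $h$-separated if any two of its points differ by at least $h$ in some coordinate.

The pixels are the $m=N^d$ points of $\{1,\ldots,N\}^d$.
A unit source at $\theta\in\reals^d$ produces the image, or feature,
$$
a_\theta\defeq\psi(\theta_1)\otimes\cdots\otimes\psi(\theta_d)\in\reals^m,
\qquad
\psi_k(t)\defeq e^{-(k-t)^2/(2\rho^2)},\quad k=1,\ldots,N.
$$
Our standing assumptions are these:
\begin{itemize}
\item $d\ge2$, $N\ge3$ and $1\le\rho\le N$;
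\item the set $\Theta$ of candidate source locations is a non-empty compact subset of $[1,N]^d$;
\item the data are $b=b_0+\sigma\xi$, where $b_0\in\reals^m$ is arbitrary, $\sigma>0$ and $\xi\sim\mathcal N(0,I_m)$.
\end{itemize}
We measure the signal-to-noise ratio by
$$
s\defeq\Big(1+\frac{\|b_0\|^2}{m\sigma^2}\Big)^{1/2},
\qquad\text{so that}\qquad \E\|b\|^2=m\sigma^2s^2 .
$$

For a finite measure $x$ put $Ax\defeq\int a_\theta\,dx(\theta)$.
The NNLS problem, posed over measures on $\Theta$, is
\begin{equation}
\label{eq:nnls}
\begin{array}{lll}
p^\ast=&\min_x & \frac12\|Ax-b\|^2\\
&\text{s.t.} & x\ge0.
\end{array}
\end{equation}
When $\Theta$ has $n<\infty$ points, $x$ is a vector and $A$ is the $m\times n$ matrix with columns $a_\theta$.
For a finite set $\Gamma$, the matrix with columns $a_\theta$, $\theta\in\Gamma$, is written $A_\Gamma$.

We use two elementary properties of the features.
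For $t\in[1,N]$, the two pixels nearest to $t$ give $\|\psi(t)\|^2\ge e^{-1/4}+e^{-1}>1$.
Hence, for $\theta\in[1,N]^d$,
\begin{equation}
\label{eq:norms}
1\le\|\psi(\theta_j)\|\le\|\psi(\theta_j)\|_1,
\qquad 1\le\|a_\theta\|\le\sqrt m .
\end{equation}
Also, completing the square shows that for all real $t$ and $t_0$,
\begin{equation}
\label{eq:shift}
e^{\pm(t-t_0)/\rho^2}\,\psi_k(t)=e^{(1/2\,\pm\,(k-t_0))/\rho^2}\,\psi_{k\pm1}(t).
\end{equation}

The cone $\mathcal K=\{Ax:x\ge0\}$ is closed, because it is generated by a compact convex set that does not contain $0$.
Let $\Pi$ be the Euclidean projection onto $\mathcal K$.
The solutions of \eqref{eq:nnls} are the $x\ge0$ with $Ax=\Pi(b)$.
Since the features have positive entries, every solution satisfies
\begin{equation}
\label{eq:mass}
\int\|a_\theta\|_1\,dx(\theta)=\|\Pi(b)\|_1\le\sqrt m\,\|b\|.
\end{equation}
Let $S(b)$ be the union of the supports of all solutions.
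We call the features indexed by $S(b)$ \emph{active}, and we put
$$
V(b)\defeq\spn\{a_\theta:\theta\in S(b)\}.
$$
If the active features are linearly independent, then $S(b)$ is finite and \eqref{eq:nnls} has exactly one solution.

Finally we recall the procedure of \cite{fb}, for finite $\Theta$.
The dual problem maximizes $g(\nu)=\frac12\|b\|^2-\frac12\|\nu+b\|^2$ subject to $A^T\nu\ge0$.
Its solution is $\nu^\ast=\Pi(b)-b$, and $g(\nu^\ast)=p^\ast$.
Given $\hat x\ge0$, set $\nu'=A\hat x-b$.
The \emph{dual line search} returns $\hat\nu=(1-t)\nu'+t\nustrict$ with the least $t\in[0,1]$ for which $A^T\hat\nu\ge0$.
We take $\nustrict=\|b\|\ones$.
The duality gap $\epsilon=\frac12\|\nu'\|^2-g(\hat\nu)$ satisfies $\|\hat\nu-\nu^\ast\|\le\sqrt{2\epsilon}$, so the test
\begin{equation}
\label{eq:safe}
\langle a_\theta,\hat\nu\rangle>\sqrt{2\epsilon}\,\|a_\theta\|
\end{equation}
proves that $\theta\notin S(b)$.
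Uniqueness is certified once the features that have not been eliminated by \eqref{eq:safe} are linearly independent.

\section{The Span of the Active Features}
\label{sec:span}

\subsection{Noise Keeps the Span Away From Weak Directions}

Suppose that all features are nearly orthogonal to some subspace.
Their linear combinations need not be, since cancellation can leave only the small components.
The first lemma says that this is unlikely to happen among the active features.
It is a weighted form of the formula for the degrees of freedom of a projection \cite{stein,mw,tt}.

\begin{lemma}
\label{lem:stein}
For almost every $b$, the map $\Pi$ has a symmetric positive semidefinite Jacobian $J(b)$, and $J(b)u=u$ for all $u\in V(b)$.
Let $T$ be an orthogonal projector such that $\|Ta_\theta\|\le\eta\|a_\theta\|_1$ for all $\theta\in\Theta$, and let $\lambda>0$.
Then, outside an event of probability at most $\eta ms\sqrt{\operatorname{rank}T}/\lambda$,
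$$
\|Tu\|^2<\lambda\|u\|^2\qquad\text{for all non-zero }u\in V(b).
$$
\end{lemma}

\begin{proof}
The map $\Pi$ is $1$-Lipschitz and is the gradient of the convex function $\frac12\|\Pi(\cdot)\|^2$.
So for almost every $b$ its Jacobian exists and is symmetric positive semidefinite.
Fix such a $b$, a solution $x$ and a Borel set $B$, and let $u=\int_Ba_\theta\,dx(\theta)$.
Then $\Pi(b)+tu\in\mathcal K$ for $|t|\le1$.
The residual $\nu^\ast=\Pi(b)-b$ satisfies $\langle a_\theta,\nu^\ast\rangle\ge0$ on $\Theta$ and $\langle Ax,\nu^\ast\rangle=0$, so $\langle u,\nu^\ast\rangle=0$.
The optimality conditions for projection onto a cone now give $\Pi(b+tu)=\Pi(b)+tu$ for $|t|\le1$, and therefore $J(b)u=u$.
Let $B$ shrink to a point $\theta$ of the support of $x$ and divide by $x(B)$.
By continuity of the features, $J(b)a_\theta=a_\theta$.
This proves the first claim.

It follows that $J(b)\succeq uu^T$ for each unit vector $u\in V(b)$, and so $\|Tu\|^2\le\tr(TJ(b))$.
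By \eqref{eq:mass} we have $\|T\Pi(b)\|\le\eta\sqrt m\|b\|$.
Gaussian integration by parts and the Cauchy--Schwarz inequality give
$$
\E\tr(TJ(b))=\frac1\sigma\,\E\langle T\xi,T\Pi(b)\rangle
\le\frac1\sigma\sqrt{\operatorname{rank}T}\;\eta\sqrt m\,\big(\E\|b\|^2\big)^{1/2}
=\eta ms\sqrt{\operatorname{rank}T}.
$$
Apply Markov's inequality to the non-negative variable $\tr(TJ(b))$.
\end{proof}

\subsection{Dependent Features Span an Oscillation}

For $\zeta\in\complexes\setminus[0,\infty)$ define
$$
v_\zeta\defeq\big(\zeta^ke^{-k^2/(2\rho^2)}\big)_{k=1}^N\in\complexes^N .
$$
This is a Gaussian profile modulated at the frequency $\arg\zeta$.
For negative $\zeta$ it changes sign from each pixel to the next.
The following lemma lets us detect a dependency without classifying the dependent sets.
It is close in spirit to the hyperplane section criteria for regularity in commutative algebra \cite{bs}.

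\begin{lemma}
\label{lem:alias}
Let $\Gamma\subset\reals^d$ be finite, suppose that the columns of $A_\Gamma$ are linearly dependent, and let $\zeta\in\complexes\setminus[0,\infty)$.
Then there are an axis $j$ and a non-zero image $u$ in the complex span of these columns such that the restriction of $u$ to every line of pixels parallel to axis $j$ is a multiple of $v_\zeta$.
\end{lemma}

\begin{proof}
Put $z_j(\theta)=e^{\theta_j/\rho^2}$, and let $D_j$ be the diagonal matrix with entries $1/(z_j(\theta)-\zeta)$, $\theta\in\Gamma$.
Any two points of $\Gamma$ have different entries in some $D_j$, so every diagonal matrix is a polynomial in $D_1,\ldots,D_d$.
If the non-zero space $\ker A_\Gamma\subset\complexes^\Gamma$ were invariant under all the $D_j$, it would therefore contain a coordinate vector.
This is impossible, since no feature is zero.
Hence there are $j$ and $y\in\ker A_\Gamma$ such that $u\defeq A_\Gamma D_jy\ne0$.

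At a pixel $k$ we have $a_\theta(k)=e^{-\|k\|^2/(2\rho^2)}e^{-\|\theta\|^2/(2\rho^2)}\prod_lz_l(\theta)^{k_l}$.
Let $U(k)=e^{\|k\|^2/(2\rho^2)}u(k)$.
Whenever $k$ and its neighbor $k+e_j$ along axis $j$ are both pixels,
$$
U(k+e_j)-\zeta U(k)=\sum_{\theta\in\Gamma}y_\theta\,e^{-\|\theta\|^2/(2\rho^2)}\prod_lz_l(\theta)^{k_l}
=e^{\|k\|^2/(2\rho^2)}(A_\Gamma y)(k)=0 .
$$
So $U$ is a geometric sequence with ratio $\zeta$ along each line parallel to axis $j$, which is the claim.
\end{proof}

\section{When Is the Reconstruction Unique?}
\label{sec:unique}

Let $\Theta_1\subset[1,N]$ be the set of all coordinates of points of $\Theta$.
The smallest gain of the one-dimensional blur is
$$
\tau\defeq\min_{w\in\reals^N,\ \|w\|=1}\ \max_{t\in\Theta_1}|\langle w,\psi(t)\rangle| .
$$
We apply Lemma \ref{lem:stein} to the minimizing direction $w$, and we choose $\zeta$ in Lemma \ref{lem:alias} so that $v_\zeta$ correlates with $w$.

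\begin{theorem}
\label{thm:unique}
Under the standing assumptions, outside an event of probability at most
$$
d\,N^{(3d+1)/2}\,s\,\tau,
$$
the active features are linearly independent, so that \eqref{eq:nnls} has a unique solution and this solution is finitely supported.
Moreover, for every $\Theta$,
\begin{equation}
\label{eq:tau}
\tau\le3\sqrt N\,\exp\Big(-\frac{\pi^2\rho^2/2}{1+4\rho^2/(N-1)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $w$ attain the minimum that defines $\tau$.
Let $T_j$ be the tensor product with $ww^T$ in factor $j$ and the identity in the other factors.
It is an orthogonal projector of rank $N^{d-1}$, and \eqref{eq:norms} gives
$$
\|T_ja_\theta\|=|\langle w,\psi(\theta_j)\rangle|\prod_{l\ne j}\|\psi(\theta_l)\|\le\tau\|a_\theta\|_1 .
$$
Apply Lemma \ref{lem:stein} with $\lambda=1/N$ to each $T_j$.
Outside an event of probability at most $d\tau msN^{(d-1)/2}N=dN^{(3d+1)/2}s\tau$, we have
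\begin{equation}
\label{eq:small}
\|T_ju\|^2<\|u\|^2/N\qquad\text{for all $j$ and all non-zero }u\in V(b).
\end{equation}
By taking real and imaginary parts, \eqref{eq:small} extends to the complex span of the active features.

Now draw $\zeta=\exp(Z/(\sqrt2\rho)+\mathrm i\Phi)$, with $\Phi$ uniform on $[0,2\pi)$ and independent of $Z$.
Since $\E|\zeta|^{2k}=e^{k^2/\rho^2}$, we have $\E\,v_\zeta\overline{v_\zeta}^{\,T}=I_N$.
Thus $N|w^Tv_\zeta|^2-\|v_\zeta\|^2$ has mean zero, and we can fix $\zeta\notin[0,\infty)$ for which it is non-negative.
If some finite set of active features were dependent, Lemma \ref{lem:alias} would give an axis $j$ and a non-zero $u$ in their complex span with
$$
\|T_ju\|^2=\frac{|w^Tv_\zeta|^2}{\|v_\zeta\|^2}\,\|u\|^2\ge\frac{\|u\|^2}{N}.
$$
This contradicts \eqref{eq:small}, so the active features are independent.

To prove \eqref{eq:tau}, let $q=N-1$ and $\tilde w_k=(-1)^k2^{-q}\binom q{k-1}$.
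Then $\|\tilde w\|_1=1$, so $\|\tilde w\|\ge N^{-1/2}$, and $|\sum_k\tilde w_ke^{\mathrm ik\omega}|=|\sin(\omega/2)|^q$.
From $\psi_k(t)=\E e^{\mathrm iZ(k-t)/\rho}$ we obtain $|\langle\tilde w,\psi(t)\rangle|\le\E|\sin(Z/(2\rho))|^q$ for every real $t$.
For $0\le\omega\le\pi$ we have $\sin(\omega/2)\le e^{-(\pi-\omega)^2/8}$.
Therefore
$$
|\langle\tilde w,\psi(t)\rangle|
\le\mathbb P(|Z|>\pi\rho)+\frac{2\rho}{\sqrt{2\pi}}\int_\reals e^{-\rho^2\omega^2/2-q(\pi-\omega)^2/8}\,d\omega
\le e^{-\pi^2\rho^2/2}+2\exp\Big(-\frac{\pi^2\rho^2/2}{1+4\rho^2/q}\Big).
$$
Normalizing $\tilde w$ gives \eqref{eq:tau}.
\end{proof}

Theorem \ref{thm:unique} assumes nothing about $b_0$.
The object need not be sparse, and $b_0$ need not be a blurred object at all.
By conditioning and Jensen's inequality, $b_0$ may even be random and independent of $\xi$, with $s^2=\E\|b\|^2/(m\sigma^2)$.
This covers photon counting noise followed by Gaussian read noise.

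\subsection{A Matching Failure of Uniqueness}

Consider a product grid $\Theta=\Theta_1^d$, where $\Theta_1\subset[1,N]$ is $h$-separated and has $n_1>N$ points.
Then $h<1$ and $n_1\le N/h$.
Let $\Psi$ be the $N\times n_1$ matrix with columns $\psi(t)$, $t\in\Theta_1$.
It is a Vandermonde matrix up to row and column scalings, so it has rank $N$.
We have $A=\Psi\otimes\cdots\otimes\Psi$ and $\kappa(A)=\kappa(\Psi)^d$.
Since $1\le\smax(\Psi)\le\sqrt{Nn_1}\le N/h$,
\begin{equation}
\label{eq:kappa}
\kappa(A)^{-1/d}\le\smin(\Psi)\le(N/h)\,\kappa(A)^{-1/d},
\qquad \tau\le\smin(\Psi)\le\sqrt{n_1}\,\tau .
\end{equation}

Any $N+1$ features on a grid line parallel to an axis are dependent, so $A$ is far from being in GLP.
By a \emph{line object} we mean a vector $x_0$ that equals a constant $\alpha>0$ on one such line and vanishes elsewhere.
Varying $\alpha$ in $b_0=Ax_0$ produces every value $s>1$.

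\begin{theorem}
\label{thm:threshold}
Let $\Theta=\Theta_1^d$, where $\Theta_1$ is $h$-separated and has $n_1>N$ points.
\begin{enumerate}
\item[(a)] For every $b_0$, problem \eqref{eq:nnls} has a unique solution with probability at least
$$1-(N/h)^C\,s/\kappa(A)^{1/d}.$$
\item[(b)] Let $b_0=Ax_0$ for a line object $x_0$.
Then $p^\ast>0$ and the solution set has dimension at least $n_1-N$, with probability at least
$$1-(N/h)^C\,\kappa(A)^{1/d}/s-2^{-N^{d-1}}.$$
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Theorem \ref{thm:unique} and \eqref{eq:kappa}.

For (b) we may take the line to be $\mathcal L=\Theta_1\times\{t_2\}\times\cdots\times\{t_d\}$.
We first show that a solution has little mass off $\mathcal L$.
For $j\ge2$, identity \eqref{eq:shift} gives a vector $c_j\in\reals^N$ with $\|c_j\|_1\le(e^{1/2}+1)N\le3N$ such that, for all $t$,
$$
\langle c_j,\psi(t)\rangle=\sum_{k=2}^{N-1}\psi_k(t)\,\frac{\cosh((t-t_j)/\rho^2)-1}{\cosh((k-t_j)/\rho^2)} .
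$$
This function is non-negative and vanishes at $t_j$.
For any other $t\in\Theta_1$, keep one term with $|k-t|\le1$ and use $1-1/\cosh y\ge y^2/3$ on $[0,1]$ to get
$$
\langle c_j,\psi(t)\rangle\ge e^{-3/2}\Big(1-\frac1{\cosh(h/\rho^2)}\Big)\ge\frac{h^2}{14\rho^4}.
$$
Let $\nu_0$ be the sum over $j\ge2$ of the tensor products with $c_j$ in factor $j$ and $\ones$ in the other factors.
Then $\|\nu_0\|\le3dN\sqrt m$.
Moreover $\langle a_\theta,\nu_0\rangle$ is zero on $\mathcal L$ and at least $h^2/(14\rho^4)$ on $\Theta\setminus\mathcal L$.

Let $x$ be a solution.
Since $\Pi(b_0)=b_0$, we have $\|Ax-b_0\|\le\sigma\|\xi\|$.
Pairing $Ax-b_0$ with $\nu_0$ and using $\rho\le N$ shows that the mass of $x$ off $\mathcal L$ is at most $(N/h)^C\sigma\|\xi\|$.
By \eqref{eq:norms}, the restriction $x_{\mathcal L}\in\reals^{n_1}$ therefore satisfies
$$
\|\Psi(x_{\mathcal L}-\alpha\ones)\|\le\|A_{\mathcal L}x_{\mathcal L}-b_0\|\le(N/h)^C\sigma\|\xi\| .
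$$
Put $x'=\alpha\ones+\Psi^\dagger\Psi(x_{\mathcal L}-\alpha\ones)$, where $\Psi^\dagger$ is the pseudoinverse.
Then $\Psi x'=\Psi x_{\mathcal L}$, and by \eqref{eq:kappa} all entries of $x'$ are positive provided that
\begin{equation}
\label{eq:bright}
(N/h)^C\kappa(A)^{1/d}\,\sigma\|\xi\|<\alpha .
\end{equation}
In that case, replacing $x_{\mathcal L}$ by $x'+y$ gives a solution for every sufficiently small $y\in\ker\Psi$, and this kernel has dimension $n_1-N$.
We may assume $s\ge2$, as the claim is otherwise vacuous.
From $s\le1+\alpha n_1/\sigma$ we get $\alpha/\sigma\ge sh/(2N)$.
Since $\E\|\xi\|\le\sqrt m$, Markov's inequality shows that \eqref{eq:bright} fails with probability at most $(N/h)^C\kappa(A)^{1/d}/s$.

Finally, consider the $N^{d-1}$ tensor products with $c_2$ in the second factor and coordinate vectors in the others.
They are non-zero, mutually orthogonal, dual feasible, and orthogonal to $b_0$.
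If $p^\ast=0$, then $b\in\mathcal K$, so each of them has a non-negative inner product with $\xi$.
This has probability $2^{-N^{d-1}}$.
\end{proof}

\subsection{The Threshold and the Nyquist Frequency}

The blur damps the frequency $\omega$ by the factor $e^{-\rho^2\omega^2/2}$, and the Nyquist frequency of the pixel array is $\pi$.
When the field of view is wide, these two facts locate the threshold.

\begin{corollary}
\label{cor:nyquist}
Let $\Theta=\{1,1+h,\ldots,N\}^d$, where $1/h\ge2$ is an integer.
Fix $d$ and $\varepsilon>0$, and let $\rho\to\infty$ with $N/\rho^2\to\infty$ and $\log(N/h)=o(\rho^2)$.
If $\log s\le(1-\varepsilon)\pi^2\rho^2/2$, then for any $b_0$ the solution is unique with probability tending to one.
If $\log s\ge(1+\varepsilon)\pi^2\rho^2/2$ and $b_0$ is the image of a line object, then with probability tending to one $p^\ast>0$ and the solution is not unique.
\end{corollary}

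\begin{proof}
The first claim follows from Theorem \ref{thm:unique}.
For the second, note that $\Psi$ contains the $N\times N$ Toeplitz matrix with entries $e^{-(k-l)^2/(2\rho^2)}$.
By Poisson summation, the symbol of this matrix is $\sqrt{2\pi}\rho\sum_{l\in\mathbb Z}e^{-\rho^2(\omega+2\pi l)^2/2}\ge e^{-\pi^2\rho^2/2}$.
Hence $\smin(\Psi)\ge e^{-\pi^2\rho^2/2}$, and \eqref{eq:kappa} gives $\kappa(A)^{1/d}\le(N/h)e^{\pi^2\rho^2/2}$.
Now apply Theorem \ref{thm:threshold}(b).
\end{proof}

\section{Certifying Uniqueness With Safe Feature Elimination}
\label{sec:certify}

Linear independence alone does not make the test \eqref{eq:safe} effective, because the values $\langle a_\theta,\nu^\ast\rangle$ at inactive features could be extremely small.
To bound them from below we need a quantitative form of Section \ref{sec:span}.
In this section $\Theta$ is finite and $h$-separated, with $0<h\le1$, so that $n\le(N/h)^d$.
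It need not be a product grid.
We fix a failure probability $0<\delta\le1/2$ and put
$$
\Lambda\defeq\log\frac{Ns}{h\delta}.
$$
For an image $u$, let $\nabla_ju$ be the array of differences between adjacent pixels along axis $j$.
Note that $\|\nabla_ju\|\le2\|u\|$.

\subsection{The Active Span Contains Only Smooth Images}

\begin{lemma}
\label{lem:smooth}
There is a constant $C_1$, depending only on $d$, such that the following holds for $q=\lceil C_1\Lambda\rceil$.
If $\rho\ge4q^2+4$, then with probability at least $1-\delta/3$,
$$
\|\nabla_ju\|\le\frac{11q^2}{\rho}\|u\|\qquad\text{for all $j$ and all }u\in V(b).
$$
\end{lemma}

\begin{proof}
Let $\ell=\lfloor\rho\rfloor$, so that $\ell-1\ge\rho/2\ge2q^2$.
Take the windows of $\ell$ consecutive integers that start at $1,\ell,2\ell-1,\ldots$ and fit in $\{1,\ldots,N\}$, together with the window that ends at $N$.
There are at most $N$ windows, every adjacent pair of indices lies in one of them, and every index lies in at most three.

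Let $P$ be a polynomial of degree less than $q$, and let $W$ be a window.
The $k$th orthonormal Legendre polynomial on $[-1,1]$ has a derivative of squared norm $k(k+1)(2k+1)/2$, and these numbers sum over $k<q$ to at most $q^4/4$.
On the interval spanned by $W$ this gives Markov's inequality $\|P'\|_{L^2}\le q^2(\ell-1)^{-1}\|P\|_{L^2}$.
On the same interval, $\|P\|_{L^2}\le\|P\|_{\ell^2(W)}+\|P'\|_{L^2}$.
So the differences of $P$ on $W$ have norm at most $\|P'\|_{L^2}\le(4q^2/\rho)\|P\|_{\ell^2(W)}$.
Let $T_W$ be the orthogonal projector onto the vectors that are supported on $W$ and orthogonal there to all such polynomials.
Splitting a vector $f\in\reals^N$ on $W$ into its polynomial part and $T_Wf$, we obtain
\begin{equation}
\label{eq:window}
\sum_{k,k+1\in W}|f_{k+1}-f_k|^2\le\frac{32q^4}{\rho^2}\|f\|_{\ell^2(W)}^2+8\|T_Wf\|^2 .
\end{equation}

The $q$th derivative of $y\mapsto e^{-(y-t)^2/(2\rho^2)}$ is bounded by $\rho^{-q}\E|Z|^q\le\rho^{-q}q!$.
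Taylor expansion at the center of $W$ therefore gives $\|T_W\psi(t)\|\le\sqrt N2^{-q}$.
For each window and each axis, apply Lemma \ref{lem:stein} to $T_W$ acting along that axis, with $\eta=\sqrt N2^{-q}$ and $\lambda=N^{-3}$.
The total failure probability is at most $dN^{9/2}m^{3/2}s2^{-q}$, which is at most $\delta/3$ for a suitable $C_1$.
On the complementary event, sum \eqref{eq:window} over the windows and over the lines parallel to axis $j$.
For $u\in V(b)$ this gives $\|\nabla_ju\|^2\le(96q^4/\rho^2+8/N^2)\|u\|^2$, and the claim follows from $\rho\le N$.
\end{proof}

\subsection{A Smooth Span Is Locally Small and Well Conditioned}

The next lemma is deterministic.
The idea is that, on a smooth span, multiplying the \emph{coefficients} by a slowly varying function of position has nearly the same effect as multiplying the \emph{image} by it.
This allows us to isolate one source from the others at a controlled cost.

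\begin{lemma}
\label{lem:conditioning}
Let $\Gamma\subset[1,N]^d$ be $h$-separated, and let $V$ be the span of its features.
Suppose that $\|\nabla_ju\|\le\beta\|u\|$ for all $j$ and all $u\in V$, where $1/\rho\le\beta\le1/(52\sqrt d)$.
Then, with $D=(h/N)^{C(\beta\rho)^{2d}}$:
\begin{enumerate}
\item[(a)] every axis-parallel cube of side $2\rho$ contains at most $C(\beta\rho)^{2d}$ points of $\Gamma$;
\item[(b)] $\|A_\Gamma y\|\ge D\|y\|$ for all $y\in\reals^\Gamma$;
\item[(c)] $\dist(a_p,V)\ge D$ whenever $p\in[1,N]^d\setminus\Gamma$ and $\Gamma\cup\{p\}$ is $h$-separated.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Multiplication operators.}
Fix a center $p\in\reals^d$ and put $\phi_j(\theta)=\tanh((\theta_j-p_j)/(2\rho^2))$.
For finitely supported coefficients $y$, write $u=\sum y_\theta a_\theta$ and $\tilde u=\sum\phi_j(\theta)y_\theta a_\theta$.
With $z=e^{(\theta_j-p_j)/\rho^2}$ we have $(z+1)\phi_j=z-1$.
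By \eqref{eq:shift}, along every line of pixels parallel to axis $j$,
$$
\lambda_k\tilde u_{k+1}+\tilde u_k=\lambda_ku_{k+1}-u_k,
\qquad\lambda_k=e^{(k+1/2-p_j)/\rho^2},\quad1\le k<N .
$$
Set $\omega_k=\lambda_k/(1+\lambda_k)$ and $\mu_k=2\omega_k-1=\tanh((k+\frac12-p_j)/(2\rho^2))$.
After division by $1+\lambda_k$, the identity can be written in either of the forms
\begin{align*}
\tilde u_k-\mu_ku_k&=\omega_k\big[(u_{k+1}-u_k)-(\tilde u_{k+1}-\tilde u_k)\big],\\
\tilde u_{k+1}-\mu_ku_{k+1}&=(1-\omega_k)\big[(u_{k+1}-u_k)+(\tilde u_{k+1}-\tilde u_k)\big].
\end{align*}
Put $\mu_N=\mu_{N-1}$, and let $M_j$ be the diagonal matrix that multiplies an image by $\mu_k$ at the pixels whose $j$th index is $k$.
Use the first form for all $k<N$ and the second for $k=N-1$.
Since $\omega_k^2+(1-\omega_k)^2\le1$, we get
$$
\|\tilde u-M_ju\|\le\|\nabla_ju\|+\|\nabla_j\tilde u\| .
$$
If $\tilde u\in V$, this gives $\|\tilde u\|\le3\|u\|+\beta\|\tilde u\|$.
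Hence
\begin{equation}
\label{eq:bounded}
\|\tilde u\|\le4\|u\|\qquad\text{whenever $\phi_jy$ is supported on $\Gamma$.}
\end{equation}
In particular $\ker A_\Gamma$ is invariant under multiplication by each $\phi_j$.
These functions separate points, so $\ker A_\Gamma=\{0\}$ as in the proof of Lemma \ref{lem:alias}.
We may therefore define operators $X_j$ on $V$ by $X_ja_\theta=\phi_j(\theta)a_\theta$ for $\theta\in\Gamma$.
They satisfy
\begin{equation}
\label{eq:close}
\|X_j\|\le4,\qquad\|X_ju-M_ju\|\le5\beta\|u\|\quad\text{for all }u\in V .
\end{equation}

\emph{Proof of (a).}
Let $\Gamma_p=\{\theta\in\Gamma:|\phi_j(\theta)|\le10\beta\text{ for all }j\}$ and $r=|\Gamma_p|$.
Since $\beta\ge1/\rho$, the set $\Gamma_p$ contains all points of $\Gamma$ in the cube of side $2\rho$ centered at $p$.
We show that $r\le C(\beta\rho)^{2d}$.

Let the columns of the $m\times r$ matrix $Q$ be an orthonormal basis for the span of the features in $\Gamma_p$.
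Fix $j$.
Then $X_jQ=QY$ for an $r\times r$ matrix $Y$ whose eigenvalues lie in $[-10\beta,10\beta]$.
By \eqref{eq:close}, $\|M_jQ-QY\|_F\le5\beta\sqrt r$.
Because $Q^TM_jQ$ is symmetric, it follows that $\|Y-Y^T\|_F\le10\beta\sqrt r$.
Consequently
$$
\|Y\|_F^2=\tr(Y^2)+\tfrac12\|Y-Y^T\|_F^2\le150\beta^2r,
\qquad\text{and so}\qquad\|M_jQ\|_F\le18\beta\sqrt r .
$$
Let $B$ be the set of pixels at which the diagonal entries of all the $M_j$ are at most $26\sqrt d\beta$ in modulus.
The rows of $Q$ outside $B$ have total squared norm at most $(18/26)^2r<r/2$.
So the rows in $B$ have total squared norm at least $r/2$.
Since $26\sqrt d\beta\le1/2$ and $\beta\rho^2\ge1$, the set $B$ lies in a cube of side $C\beta\rho^2$.

Cut each axis into intervals of $L=\lfloor1/(2\sqrt d\beta)\rfloor$ pixels, the last one possibly shorter.
At most $C(\beta\rho)^{2d}$ of the resulting boxes meet $B$.
Let $R$ be the orthogonal projector onto the span of the indicators of these boxes.
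The graph Laplacian of a box with sides at most $L$ has no non-zero eigenvalue below $4\sin^2(\pi/(2L))\ge4/L^2$.
Thus each column $u$ of $Q$ satisfies
$$
\|u\|_{\ell^2(B)}^2\le\|Ru\|^2+\frac{L^2}4\sum_j\|\nabla_ju\|^2\le\|Ru\|^2+\frac1{16}.
$$
Summing over the columns gives $r/2\le\operatorname{rank}R+r/16$, which is the required bound.

\emph{Proof of (b).}
Normalize $y$ so that $\|y\|_\infty=1$, and take as the center a point $p\in\Gamma$ with $|y_p|=1$.
The estimate \eqref{eq:close} also holds for complex $u$, and $M_j$ is real and diagonal.
Hence $\|(X_j\pm10\beta\mathrm i)u\|\ge5\beta\|u\|$.
So multiplication of the coefficients by
$$
\chi_j=\frac{100\beta^2}{\phi_j^2+100\beta^2}
$$
acts on $V$ with norm at most $4$.
The product $\chi=\chi_1\cdots\chi_d$ equals $1$ at $p$ and is at most $1/2$ on $\Gamma\setminus\Gamma_p$.

Put $\eta=h/(4\rho^2)$.
For each $\theta'\in\Gamma_p\setminus\{p\}$, separation gives an axis $j$ with $|\phi_j(\theta')|\ge\tanh(h/(2\rho^2))\ge\eta$.
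The function $1-\phi_j/\phi_j(\theta')$ equals $1$ at $p$ and $0$ at $\theta'$.
Both its supremum norm and the norm of its action on $V$ are at most $5/\eta$.
Let $F$ be the product of these $r-1$ functions and of $\chi^l$, where $l$ is the least integer with
$$
(5/\eta)^r\,2^{-l}\,|\Gamma|\sqrt m\le1/2 .
$$
Then $l\le Cr\log(N/h)$.
The function $F$ equals $1$ at $p$, vanishes on the rest of $\Gamma_p$, and is at most $(5/\eta)^r2^{-l}$ in modulus on $\Gamma\setminus\Gamma_p$.
By \eqref{eq:norms},
$$
1/2\le\|A_\Gamma(Fy)\|\le(5/\eta)^r4^{dl}\,\|A_\Gamma y\| .
$$
Since $\|y\|\le\sqrt{|\Gamma|}$ and $1\le r\le C(\beta\rho)^{2d}$, this proves (b).

\emph{Proof of (c).}
Take the given point $p$ as the center, and let $u=a_p-A_\Gamma y$ for some $y\in\reals^\Gamma$.
Since $\phi_j(p)=0$, inequality \eqref{eq:bounded} applies and gives $\|A_\Gamma(\phi_jy)\|\le4\|u\|$ for each $j$.
By separation, $\sum_j\phi_j^2\ge\eta^2$ on $\Gamma$.
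So (b) yields $\eta D\|y\|\le4\sqrt d\|u\|$, and therefore
$$
1\le\|a_p\|\le\|u\|+\sqrt{m|\Gamma|}\,\|y\|\le\Big(1+\frac{4\sqrt{dm|\Gamma|}}{\eta D}\Big)\|u\| .
$$
This is (c), after enlarging the constant in the definition of $D$.
\end{proof}

\subsection{How Many Iterations Are Enough?}

Part (c) of Lemma \ref{lem:conditioning} says that no inactive feature is close to the active span.
The value $\langle a_\theta,\nu^\ast\rangle$ at an inactive feature is then sensitive to the noise, and so it is unlikely to be very small.

\begin{theorem}
\label{thm:certify}
There are constants $C_0$ and $C$, depending only on $d$, with the following property.
Let $\Theta$ be $h$-separated and suppose that $C_0\Lambda^2\le\rho\le N$.
Put $K=\exp(C\Lambda^{4d+1})$.
With probability at least $1-\delta$, problem \eqref{eq:nnls} has a unique solution, with support $S$, and:
\begin{enumerate}
\item[(a)] every axis-parallel cube of side $2\rho$ contains at most $C\Lambda^{4d}$ points of $S$;
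\item[(b)] $\|A_Sy\|\ge\|y\|/K$ for all $y$, and $\langle a_\theta,\nu^\ast\rangle\ge\sigma/K$ for all $\theta\in\Theta\setminus S$;
\item[(c)] after any number $i\ge K$ of steps of projected gradient descent, started at $0$ with step size $1/\|A\|^2$, the dual line search and the test \eqref{eq:safe} eliminate every feature outside $S$ and thereby certify uniqueness.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose $C_0$ so that Lemma \ref{lem:smooth} applies and $\beta=11q^2/\rho\le1/(52\sqrt d)$.
With probability at least $1-\delta/3$, Lemma \ref{lem:conditioning} then applies to $\Gamma=S(b)$, with $\beta\rho\le C\Lambda^2$ and $D\ge\exp(-C\Lambda^{4d+1})$.
This gives uniqueness, part (a) and the first half of (b).
It also gives $\dist(a_\theta,V(b))\ge D$ for all $\theta\in\Theta\setminus S(b)$.

We next check that $J(b)$ is the orthogonal projector onto $V(b)$ for almost every $b$.
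For $\Gamma\subset\Theta$, let $P_\Gamma$ be the orthogonal projector onto the span of the features in $\Gamma$.
The Lipschitz map $(I-P_\Gamma)\Pi$ has zero derivative at almost every point of its zero set, and this set contains all $b$ with $S(b)=\Gamma$.
There are finitely many $\Gamma$, so the range of $J(b)$ lies in $V(b)$ almost everywhere.
Together with Lemma \ref{lem:stein}, this proves the assertion.

Fix $\theta\in\Theta$, and let $b$ move at unit speed along a line in the direction $a_\theta$.
The function $H=\langle a_\theta,\Pi(b)-b\rangle$ is non-negative and Lipschitz on this line.
It is non-increasing, because $I-\Pi$ is a monotone map.
On almost every such line, its derivative is $-\dist(a_\theta,V(b))^2/\|a_\theta\|$ almost everywhere.
For $\gamma>0$, the integral of $|H'|$ over $\{H\le\gamma\}$ is at most $\gamma$.
So the part of the line where $H\le\gamma$ and $\dist(a_\theta,V(b))\ge D$ has length at most $\gamma\sqrt m/D^2$.
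The conditional density of $b$ on the line is at most $1/\sigma$, and Fubini's theorem gives
$$
\mathbb P\big(\langle a_\theta,\nu^\ast\rangle\le\gamma\text{ and }\dist(a_\theta,V(b))\ge D\big)\le\frac{\gamma\sqrt m}{\sigma D^2}.
$$
Take $\gamma=\delta\sigma D^2/(3n\sqrt m)$ and sum over $\theta$.
At the cost of a further probability $\delta/3$, we have $\langle a_\theta,\nu^\ast\rangle>\gamma$ for all $\theta\in\Theta\setminus S$.
This completes (b).

For (c), let $x^\ast$ be the solution, let $\hat x$ be the $i$th iterate, and put $\Delta=\|\nu'-\nu^\ast\|$.
Projected gradient descent does not increase the objective, so $\|\nu'\|\le\|b\|$.
Its objective error is at most $\|A\|^2\|x^\ast\|^2/(2i)$ by \cite[Theorem 10.21]{beck}, and at least $\Delta^2/2$ by the optimality conditions for $\Pi(b)$.
We have $\|A\|^2\le mn$, and $\|x^\ast\|\le\sqrt m\|b\|$ by \eqref{eq:mass}.
Hence $\Delta\le m\|b\|\sqrt{n/i}$.

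For every $\theta$ we have $\langle a_\theta,\nu'\rangle\ge-\Delta\|a_\theta\|$ and $\langle a_\theta,\nustrict\rangle\ge\|b\|\|a_\theta\|$.
So the line search stops at some $t\le\Delta/\|b\|$, and $\|\hat\nu-\nu^\ast\|\le3\sqrt m\Delta$.
Using $\|\hat\nu\|\le\sqrt m\|b\|$, we find
$$
\epsilon=\tfrac12\big(\|\nu'\|^2-\|\nu^\ast\|^2\big)+\tfrac12\big(\|\hat\nu+b\|^2-\|\nu^\ast+b\|^2\big)
\le6m\Delta\|b\|\le6m^2\|b\|^2\sqrt{n/i}.
$$
For $\theta\in\Theta\setminus S$, the left side of \eqref{eq:safe} minus the right side is at least $\gamma-2\sqrt{2\epsilon m}$.
All these features are therefore eliminated when $\epsilon<\gamma^2/(8m)$.
By Markov's inequality, $\|b\|^2\le3m\sigma^2s^2/\delta$ outside a last event of probability $\delta/3$.
The condition on $\epsilon$ then holds for all $i\ge\exp(C\Lambda^{4d+1})$.
The features that remain are exactly those in $S$, and they are independent.
\end{proof}

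For instance, take a product grid with more points than pixels, let $\rho=\sqrt N$, and let $s$, $1/h$ and $1/\delta$ be polynomial in $N$.
By \eqref{eq:tau} and \eqref{eq:kappa}, $\kappa(A)$ grows at least exponentially in $N$.
Nevertheless, with probability at least $1-\delta$, the certificate appears within $\exp(O((\log N)^{4d+1}))$ iterations.
We have not optimized the exponent $4d+1$, and Theorem \ref{thm:certify} should be read as an asymptotic statement.

\section{Examples and Alternative Methods}
\label{sec:examples}

\subsection{A Small Detector}

Theorem \ref{thm:unique} is informative at moderate sizes.
Take $d=2$ and $N=41$, which gives $1681$ measurements as in the microscopy example of \cite{fb}, and let $\rho=4$.
The probability of non-uniqueness is at most
$$
6\cdot41^4\,s\,\exp(-8\pi^2/2.6)<1.2\times10^{-6}\,s .
$$
This holds for $2822$ unknowns, for $10^9$ unknowns, and for the gridless problem on $[1,41]^2$.
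Only the size is borrowed from \cite{fb}; we make no claim about the point spread function of that microscope.

\subsection{Multi-Exponential Fitting}

The first statement of Theorem \ref{thm:unique} also holds for the profile $\psi_k(t)=e^{-(k-1)t}$ with a compact set $\Theta\subset[0,\infty)^d$, a model used in multidimensional relaxometry.
The features are again positive with $\|\psi(t)\|\ge1$.
Lemma \ref{lem:alias} holds with $z_j=e^{-\theta_j}$ and $v_\zeta=(\zeta^{k-1})_{k=1}^N$, and in the proof of the theorem one draws $\zeta$ uniformly from the unit circle.
The coefficient vector of the polynomial $(z(1-z))^q$, with $q=\lfloor(N-1)/2\rfloor$, shows that $\tau\le4^{-q}$.
So the probability of non-uniqueness is at most $dN^{(3d+1)/2}4^{-q}s$.

\subsection{Other Routes to Uniqueness}

The criterion of \cite{sh} applies to finite source sets whose features are in GLP.
It does not cover the aligned grids of Theorem \ref{thm:threshold} or the gridless problem, and it gives no bound on conditioning.
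For matrices with independent Gaussian entries, Folberth and Becker observed a transition at $m=n/2$ and related it to the conic phase transitions of \cite{almt}.
Deconvolution behaves differently: by Theorem \ref{thm:unique}, uniqueness persists however small $m/n$ becomes.

The closest results concern the nonparametric maximum likelihood estimator of a Gaussian location mixture, which is also a convex problem over non-negative measures with Gaussian features.
In two or more dimensions it can be non-unique \cite{sgs}.
Wang \cite{wang} proved that it is unique for almost every configuration of the sample points.
Those points play the role of our pixels, so this kind of genericity is not available for a fixed pixel array.
Indeed, Theorem \ref{thm:threshold}(b) shows that almost sure uniqueness is false in our setting.
The sparsity in Theorem \ref{thm:certify}(a) is a local counterpart of the self-regularization of this estimator, which was proved on the line by Polyanskiy and Wu \cite{pw} and studied in all dimensions in \cite{hsw}.
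Jiang \cite{jiang} obtains polylogarithmic sparsity from a random reweighting of the likelihood, and deduces uniqueness from it for generic sample points.

\section{Conclusions}

We have shown that noisy non-negative Gaussian deconvolution on a pixel array has a unique solution with high probability, for any object and any compact set of source locations in the field of view, as long as the weakest one-dimensional mode of the blur stays polynomially far below the noise.
On underdetermined product grids this condition cannot be improved by more than polynomial factors.
When the source set is finite and the blur is at least a squared logarithm wide, safe feature elimination certifies uniqueness with high probability in a quasi-polynomial number of iterations that does not depend on $\kappa(A)$.
Three questions remain open.
Our proofs use the algebra of the Gaussian and do not cover band-limited point spread functions such as the Airy pattern.
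The polynomial factor in Theorem \ref{thm:unique} makes it uninformative when $\rho$ is fixed and $N\to\infty$.
Finally, we do not know whether the iteration bound in Theorem \ref{thm:certify} can be made polynomial.

\end{document}
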